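# Block size, number of nodes and attainable accuracy in estimation of the GSB process: An approach based on entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the critical value of the Gaussian Split-BREAK (GSB) process from $N$ sample moments of overlapping blocks of $\ell$ increments is considered. The moments are arbitrary bounded functions, chosen before the data are seen and computed to a precision polynomial in the sample size $T$. The main example is the Empirical Characteristic Function (ECF) on $N$ cubature nodes. For the integrated model of order one and $N\ge11$, the minimax error is determined up to factors $T^{o(1)}$. It is $\min\{T^{-1/2},N^{-1}\}$ when $\ell=2$ and $N\le T$, and $(\ell NT)^{-1/2}$ when $\ell\ge3$ and $\ell N\le T$. The second lower bound holds for models of every order. In the first-order model, an explicit ECF estimator with $\ell=3$ attains the rate $(NT)^{-1/2}$.

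## 1. Introduction

The STOPBREAK process of Engle and Smith (1999) describes time series in which the persistence of a shock depends on its size. Threshold versions were studied by Gonzalo and Martínez (2006) and, under the name Split-BREAK, by Stojanović et al. (2011, 2014, 2015). For the Gaussian model, Stojanović, Milovanović and Jelić (2016) proposed an ECF estimator and stated its asymptotic normality at the rate $T^{-1/2}$. Their implementation for the first-order model uses blocks of size $\ell=2$ and a cubature formula with $N=81$ nodes. They single out the choices of block size and weight function as problems of the method.

There is room for improvement, because thresholds can typically be estimated from the whole sample at the rate $T^{-1}$ (Chan, 1993; Li et al., 2011; Yu, 2012). The efficiency theory of the ECF method does not say how much of this gain the method can reach, since it concerns regular models (Feuerverger and McDunnough, 1981; Knight and Yu, 2002; Carrasco et al., 2007). Estimation from a limited number of sample moments is also studied under the name of sketching. Gribonval et al. (2021) give sufficient sketch sizes for learning problems, and Andoni et al. (2013) give lower bounds for sketches of frequency moments. We know of no earlier result that determines the accuracy for a threshold as a function of $\ell$ and $N$.

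This paper determines it, up to factors $T^{o(1)}$, for the integrated first-order GSB model. We allow all bounded moments that are chosen in advance and computed to polynomial precision. In this class:

- With $\ell=2$ and $N\le T^{1/2-\epsilon}$, no choice of nodes, weights or criterion improves the order $T^{-1/2}$.
- With $\ell=3$, the ECF method attains $(NT)^{-1/2}$ for $2\le N\le T-2$. No other $N$ moments of triples improve this by more than a factor of order $\log T$.
- For $\ell\ge3$, $N\ge11$ and $\ell N\le T$, the optimal error depends on $\ell$ and $N$ only through their product, up to logarithms.

The lower bounds are the main contribution. They start from a known principle: a random walk of small entropy is insensitive to a typical shift (Kaimanovich and Vershik, 1983; in quantitative form, Benjamini et al., 2015, Theorem 8). Here the blocks overlap, and the relevant shifts are not typical, since they come from innovations lying exactly on the threshold. For pairs, a cancellation of the first-order effect of these shifts must also be proved.

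Section 2 contains the definitions and the required characteristic functions. The lower bounds are proved in Section 3. The ECF estimator is studied in Section 4, and the optimal rates are obtained in Section 5. Section 6 concludes.

## 2. GSB process and its summaries. Definitions and main properties

Let $(\varepsilon_t)$ be i.i.d. $\mathcal N(0,\sigma^2)$ with density $\phi_\sigma$, and let $\theta_t=I(\varepsilon_{t-1}^2\le c)$. The GSB process satisfies $Y_t-\sum_{j=1}^p\alpha_jY_{t-j}=X_t$, where the increments form the *Split-MA$(p)$ process*

$$X_t=\varepsilon_t-\sum_{j=1}^p\alpha_j\theta_{t-j}\varepsilon_{t-j},\qquad t\in\mathbb Z. \tag{2.1}$$

The coefficients are known and $X_1,\dots,X_T$ are observed. The name Split-MA(1) always refers to the integrated case $p=\alpha_1=1$.

Put $r=\sqrt c$ and $b=P\{|\varepsilon_t|\le r\}$. The parameter $\vartheta=(r,\sigma)$ ranges over $\Theta=[r_0,r_1]\times[\sigma_0,\sigma_1]$, where $0<r_0<r_1$ and $0<\sigma_0\le\sigma_1$. On this set, errors in $r$ and in $c$ have the same order.

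**Definition 2.1.** Fix an integer $A\ge4$. A *summary of type $(\ell,N)$* is a statistic

$$S=\sum_{t=1}^{T-\ell+1}F(X_t,\dots,X_{t+\ell-1}),$$

where $F:\mathbb R^\ell\to([-1,1]\cap T^{-A}\mathbb Z)^N$ is measurable. The function $F$ may depend on $T$, and it may be drawn at random, independently of the data. The *minimax error* $R_T(\ell,N)$ is the infimum of those $\delta$ for which some $F$ and some estimator $\hat r=\hat r(S,F)$ satisfy

$$\sup_{\vartheta\in\Theta}P_\vartheta\{|\hat r-r|>\delta\}\le1/4.$$

**Remark 2.2.** The estimator of Stojanović et al. (2016), computed from rounded cosines, uses a summary of type $(2,81)$. A restriction on precision is natural, since one exact real number can encode arbitrarily many counts. For $N\le T$, our lower bounds also cover every $T^K$-Lipschitz function of the unrounded sample moments. Indeed, for $A\ge K+3$, rounding changes such an estimator by at most $T^{-2}$.

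Constants denoted by $C$, or implied by $\lesssim$ and $\asymp$, depend only on $\Theta$, $A$ and $p$. The sample size is assumed sufficiently large. We write $H$ for Shannon entropy and $\|\cdot\|$ for the $\ell^1$ norm of a signed measure on the group $G=(T^{-A}\mathbb Z)^N$. Any sum of at most $T$ values of $F$ has entropy at most

$$B:=N\log(3T^{A+1})\lesssim N\log T.$$

For fixed $F$ and $\sigma=\sigma_0$, let $P_r$ be the law of $S$. The *length* of this family is

$$\mathcal L(F)=\sup_{r_0\le x_0<\dots<x_m\le r_1}\ \sum_{i=1}^m\|P_{x_i}-P_{x_{i-1}}\|.$$

**Lemma 2.3.** *If $D\ge1$ and $\mathcal L(F)\le D$ for all $F$ of type $(\ell,N)$, then $R_T(\ell,N)\gtrsim1/D$.*

*Proof.* Divide $[r_0,r_1]$ into $m=\lceil2D\rceil$ equal parts. For some $i$, the mean of $\|P_{x_i}-P_{x_{i-1}}\|$ over $F$ is at most $1/2$. The probabilities of any event determined by $(S,F)$ then differ by at most $1/4$ under these two parameters. An estimator as in Definition 2.1 with $\delta<(r_1-r_0)/(2m)$ would give a difference of at least $1/2$. ∎

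We next compute the characteristic function (CF) $\varphi$ of $(X_1,X_2,X_3)$ at the points that will serve as nodes. Put

$$e_v=\exp(-\sigma^2v^2/2),\qquad f_v=\int_{-r}^r\cos(vx)\phi_\sigma(x)\,dx.$$

**Lemma 2.4.** *For the Split-MA(1) process,*

$$\varphi(v,0,s)=(1-b+be_v)\,e_s\,[e_v-(1-e_s)f_v], \tag{2.2}$$

$$\varphi(v,v,0)=e_v(1-b+be_v)\big(b+(1-b)e_v\big)+be_v(1-e_v)(f_v-be_v). \tag{2.3}$$

*The signed measure $E[\cos X_3;\,X_1\in dx]$ has density*

$$m_\vartheta(x)=-\kappa_\vartheta\,\phi_\sigma(x)I(|x|\le r)+m^0_\vartheta(x),\qquad\kappa_\vartheta=(1-b)e_1(1-e_1)\asymp1, \tag{2.4}$$

*where $m^0_\vartheta(x)$ is Lipschitz in $\vartheta$, uniformly in $x$.*

*Proof.* The variable $\theta_0\varepsilon_0$ has CF $1-b+be_v$ and is independent of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$. Conditioning on $\varepsilon_1$ gives $E\exp(iv\varepsilon_1-is\theta_2\varepsilon_2)=e_v-(1-e_s)f_v$. This proves (2.2).

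Next, $X_1+X_2=\varepsilon_2+(1-\theta_1)\varepsilon_1-\theta_0\varepsilon_0$. Conditioning on $\theta_0$ and $\varepsilon_0$ gives the CF
$$e_v\big[(1-b)(b+(1-b)e_v)+b(f_v+(e_v-f_v)e_v)\big],$$
which equals (2.3).

Finally, invert (2.2) in $v$ with $s=1$. This gives (2.4), where $m_\vartheta^0$ is the convolution of $\phi_\sigma$ with the measure
$$e_1\big[(1-b)\delta_0+b\phi_\sigma-b(1-e_1)\phi_\sigma I_{[-r,r]}\big].$$
This measure is Lipschitz in $\vartheta$ in total variation. ∎

**Remark 2.5.** Formula (3.6) of Stojanović et al. (2016) gives only the first term of (2.3). It omits the dependence between $\theta_{t+1}$ and $\varepsilon_t$, and the second term is positive for small $v\ne0$. We therefore do not use their CF. The same dependence produces the jump in (2.4), from which the faster rates below are obtained.

## 3. Distributional properties of the summaries

The first result holds for every order and block size.

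**Theorem 3.1.** *Consider the Split-MA$(p)$ process with arbitrary real coefficients, and let $\ell\le T$. Put $n=T+p+1$ and $L=\ell+p+1$. Every summary of type $(\ell,N)$ satisfies $\mathcal L(F)\lesssim\sqrt{nLB\log n}$. Consequently,*

$$R_T(\ell,N)\gtrsim\frac1{\sqrt{\ell NT}\,\log T}.$$

*Proof.* Let $U_t$ be the probability integral transform of $|\varepsilon_t|$, so that $\theta_{t+1}=I(U_t\le b)$. We realize the summaries for all $b\in[0,1]$ with the same $n$ innovations. Each term of $S$ depends on a window of $L$ consecutive innovations and on their indicators $I(U_t\le b)$. Two different times at distance less than $L$ are called *neighbours*.

*Step 1: discretization.* Let $M\ge4n^2$ be a power of two, and put $V_t=\lceil MU_t\rceil$. Let $S_j$ be the summary at $b=j/M$, with $S_j=S_0$ for $j<0$. The laws at $b$ and $b'$ are at distance at most $2n|b-b'|$. It is therefore enough to bound, as $M\to\infty$,

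$$\sum_{j=0}^{M-1}E[\Psi_j(S_{j+1})-\Psi_j(S_j)]$$

for arbitrary functions $|\Psi_j|\le1$.

Let $K_j=\#\{t:V_t=j+1\}$. The $j$-th difference vanishes when $K_j=0$. Since $EK_j=n/M$ and $EK_j(K_j-1)\le n^2/M^2$, its mean is

$$\operatorname{Cov}(\Psi_j(S_{j+1}),K_j)-\operatorname{Cov}(\Psi_j(S_j),K_j)+O(n^2/M^2).$$

The remainders sum to $o(1)$. We bound the sum of the absolute values of the second covariances. The first covariances are treated identically after replacing $V_t$ by $M+1-V_t$.

*Step 2: a telescoping sum of entropies.* For $i\le j$, call $t$ *marked* if $i<V_t\le j$. Let $\mathcal G_{i,j}$ reveal the set of marked times, together with the innovations at these times and at their neighbours. These $\sigma$-fields increase with $j$.

A term of $S_j-S_i$ vanishes unless its window contains a marked time, and in that case the whole window is revealed. Thus $S_j-S_i$ is $\mathcal G_{i,j}$-measurable, and

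$$J_{i,j}:=H(S_j\mid\mathcal G_{i,j})-H(S_j\mid\mathcal G_{i,j+1})=H(S_i\mid\mathcal G_{i,j})-H(S_i\mid\mathcal G_{i,j+1}).$$

Hence, for every $i$,

$$J_{i,j}\ge0,\qquad\sum_{j\ge i}J_{i,j}\le B. \tag{3.1}$$

*Step 3: decomposition of $K_j$.* Fix $j$. Let $D_t$ be the minimum of $M/2$ and of the numbers $j+1-V_s$, over neighbours $s$ of $t$ with $V_s\le j$. Then $D_t$ is independent of $V_t$, and $P\{D_t<2d\}\le4Ld/M$.

Let $d_0$ be the power of two in $[M/n,2M/n)$. For $d=d_0,2d_0,4d_0,\dots,M/2$, put

$$Z_d=\#\{t:V_t=j+1,\ d\le D_t<2d\}.$$

There are $m\le\log_2n$ such values of $d$. The remainder $Z_*=K_j-\sum_dZ_d$ has mean at most $4L/M$. Since $d\ge n$,

$$EZ_d^2\le EZ_d+n^2/M^2\le5nLd/M^2. \tag{3.2}$$

Take an integer $x\in[d/2,d)$, and write $\mathcal G=\mathcal G_{j-x,j}$, $\mathcal G'=\mathcal G_{j-x,j+1}$ and $\Psi=\Psi_j(S_j)$. The variable $Z_d$ is $\mathcal G'$-measurable, so

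$$\operatorname{Cov}(\Psi,Z_d)=E\big[\big(E(\Psi\mid\mathcal G')-E(\Psi\mid\mathcal G)\big)Z_d\big]+\operatorname{Cov}\big(\Psi,E(Z_d\mid\mathcal G)\big).$$

By Pinsker's inequality, the difference of conditional expectations has second moment at most $2J_{j-x,j}$.

For the last covariance, write $E(Z_d\mid\mathcal G)=\sum_t\zeta_t$, where $\zeta_t$ is the conditional probability that $t$ is counted in $Z_d$. A counted time is unmarked and has no marked neighbour, so its innovation is not revealed by $\mathcal G$. Given $\mathcal G$, the unrevealed innovations are independent, each conditioned to be unmarked. Thus $0\le\zeta_t\le1/(M-x)\le2/M$. Moreover, $\zeta_t$ depends only on innovations at distance less than $2L$ from $t$. Therefore

$$\operatorname{Var}\sum_t\zeta_t\le8L\sum_tE\zeta_t^2\le16L\,EZ_d/M.$$

Choose $x$ to minimize $J_{j-x,j}$. With (3.2), we obtain

$$|\operatorname{Cov}(\Psi,Z_d)|\le\frac1M\Big(20nL\sum_{d/2\le x<d}J_{j-x,j}\Big)^{1/2}+4\Big(\frac{L\,EZ_d}M\Big)^{1/2}.$$

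*Step 4: summation.* We have $\sum_dEZ_d\le n/M$ and $|\operatorname{Cov}(\Psi,Z_*)|\le8L/M$. By (3.1),
$$\sum_{j=0}^{M-1}\sum_{0<x<M/2}J_{j-x,j}\le2MB.$$
The Cauchy–Schwarz inequality in $d$ and $j$ now gives

$$\sum_j|\operatorname{Cov}(\Psi_j(S_j),K_j)|\le\sqrt{40nLmB}+4\sqrt{nLm}+8L.$$

Since $L\le n$, this proves the bound on the length. Lemma 2.3 gives the second claim. ∎

For pairs, a much stronger bound is true.

**Theorem 3.2.** *For the Split-MA(1) process, every summary of type $(2,N)$ satisfies*

$$\mathcal L(F)\lesssim\sqrt T+Ne^{C\sqrt{\log T}}.$$

*Consequently, $R_T(2,N)\gtrsim\min\{T^{-1/2},\,e^{-C\sqrt{\log T}}N^{-1}\}$.*

*Proof.* By rescaling we take $\sigma=1$, and we write $\phi=\phi_1$. We first extract from $S$ a random walk whose law does not depend on $r$. This makes the effect of a shift of $S$ additive up to second-order terms. We then show that the additive part is of order $T^{-1/2}$ per observation.

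*Step 1: six words.* The *state* after time $t$ is $(\theta_t\varepsilon_t,\theta_{t+1})$. If the state is $(\eta,\theta)$ and the next observation is $x$, then the next innovation is $x+\eta$, and the new state is

$$\big(\theta(x+\eta),\ I(|x+\eta|\le r)\big).$$

Starting from the *null state* $(0,0)$, the next eight observations form a *word* $W=(w_1,\dots,w_8)$. Its density $p_r(W)$ is the product of $\phi$ over its eight innovations. Put $[W]=\sum_{i=1}^7F(w_i,w_{i+1})$.

Consider an auxiliary experiment with the following independent variables:

- $k_1,\dots,k_7$, uniform on $(r_1,r_1+1)$, and $s,s'$, uniform on $(0,r_0)$;
- $\xi_1,\xi_2$, standard normal conditioned to exceed $r_1$ in modulus, and $\xi_3$, standard normal;
- a fair coin.

On heads, set $(x,y)=(\xi_2-\xi_1,\xi_3)$ and form $W_1,W_2$ below. On tails, set $(x,y)=(\xi_1,\xi_3-\xi_1)$ and form $W_3,\dots,W_6$. In the last column, $\theta=I(|\xi_3|\le r)$.

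| | Word | Innovations from the null state |
|---|---|---|
| $W_1$ | $k_1,k_2,s,\xi_1,x,y,k_4,k_7$ | $k_1,k_2,s,\xi_1,\xi_2,\xi_3,k_4,k_7+\theta k_4$ |
| $W_2$ | $k_1,k_2,s,\xi_1,x,k_4,k_5,k_7$ | $k_1,k_2,s,\xi_1,\xi_2,k_4,k_5,k_7$ |
| $W_3$ | $k_1,k_2,k_3,s,x,y,k_4,k_7$ | $k_1,k_2,k_3,s,\xi_1,\xi_3,k_4,k_7+\theta k_4$ |
| $W_4$ | $k_1,s',k_3,s,x,k_4,k_5,k_7$ | $k_1,s',k_3,s+k_3,\xi_1,k_4,k_5,k_7$ |
| $W_5$ | $k_1,s',k_3,s,k_4,k_5,k_6,k_7$ | $k_1,s',k_3,s+k_3,k_4,k_5,k_6,k_7$ |
| $W_6$ | $k_1,k_2,k_3,s,k_4,k_5,k_6,k_7$ | $k_1,k_2,k_3,s,k_4,k_5+k_4,k_6,k_7$ |

For every $r\in[r_0,r_1]$, each word ends in the null state, and all its innovations other than the $\xi_i$ are bounded. Hence the average $q$ of the six densities satisfies $p_r\ge\rho_0q$, with $\rho_0>0$ independent of $r$.

Define

$$\widetilde F(u,v)=F(u,v)+F(v,k_4)-F(u,k_4)+F(k_4,k_7)-F(k_4,k_5)-F(k_5,k_7).$$

Direct cancellation gives

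$$\widetilde F(x,y)=\begin{cases}[W_1]-[W_2]&\text{on heads},\\ ([W_3]-[W_4])+([W_5]-[W_6])&\text{on tails}.\end{cases} \tag{3.3}$$

The terms added to $F$ are telescoping or constant. So if two series agree at times $1$ and $T$, the difference of their summaries is unchanged when $F$ is replaced by $\widetilde F$.

*Step 2: a component common to all $r$.* Divide $\{11,\dots,T-10\}$ into *slots* of ten consecutive times, ignoring any remainder. If the first two innovations of a slot exceed $r_1$ in modulus, the state after them is null. The last eight observations then form a word $W$ of density $p_r$. In this case, use independent randomness to declare the slot *active* with probability $\rho_0q(W)/p_r(W)$.

Slots are active independently, with a probability $\rho>0$ that does not depend on $r$. The word of an active slot has density $q$ and is independent of the slot's first two innovations. Since it ends in the null state, it does not affect the other observations.

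Put $n=\lfloor T/30\rfloor$. For a family of $n$ slots, let $\mu$ be the conditional law of $\sum_{\rm active}[W]$, given which slots are active and the first and last letters of their words. Define

$$\tau(g)=E\|\delta_g*\mu-\mu\|,\qquad g\in G.$$

This function is symmetric, subadditive and bounded by $2$. It does not depend on $r$.

Let $|\Psi|\le1$ on $G$. Let $g,h\in G$ be functions of at most 30 consecutive innovations and of variables independent of the series. We claim that

$$\big|E[\Psi(S+g+h)-\Psi(S+g)-\Psi(S+h)+\Psi(S)]\big|\le E\,\tau(g)\tau(h). \tag{3.4}$$

Choose two disjoint families of $n$ slots that avoid those innovations. Condition on everything except the interior letters of the active words in these families. The conditional law of $S$ is then a translate of $\mu_1*\mu_2$, where $\mu_1,\mu_2$ are independent copies of $\mu$, independent of $(g,h)$. The conditional expectation in (3.4) is at most $\|\delta_g*\mu_1-\mu_1\|\,\|\delta_h*\mu_2-\mu_2\|$ in modulus. This proves the claim.

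Now take $n+1$ slots, and condition on their activity and end letters. Their words are conditionally independent. Hence the conditional mutual informations between the individual words and $\sum_{\rm active}[W]$ add up to at most $B$. By symmetry, each is at most $B/(n+1)$. Pinsker's inequality gives

$$\rho\,E\|\delta_{[W]}*\mu-\nu_W*\mu\|^2\le2B/(n+1).$$

Here $W\sim q$ is independent of $\mu$, and $\nu_W$ is the conditional law of $[W]$ given the end letters.

In each of the pairs $(W_1,W_2)$, $(W_3,W_4)$, $(W_5,W_6)$, both words have the same end letters and have densities at most $6q$. By the triangle inequality and (3.3), for each such pair $(W,W')$,

$$E\,\tau([W]-[W'])^2\lesssim B/T,\qquad E\,\tau(\widetilde F(x,y))^2\lesssim B/T. \tag{3.5}$$

*Step 3: passing to other pairs.* The density $w$ of $(x,y)$ satisfies

$$w(u,v)\gtrsim e^{-u^2/4}\phi(v)+I(|u|>r_1)\phi(u)\phi(u+v).$$

For the first term, note that $\phi(z)\phi(u+z)=(2\pi)^{-1}e^{-u^2/4}e^{-(z+u/2)^2}$, and that the conditioning of $\xi_1,\xi_2$ removes a set of $z$ of measure at most $4r_1$.

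Call a measure on $\mathbb R^2$, or a random pair with this law, *tame* if its density is $\lesssim e^{2r_1(|u|+|v|)}w(u,v)$. The densities

$$e^{-u^2/4}\phi(v),\qquad\phi(u+\eta)\phi(v),\qquad\phi(u+\eta)\phi(u+v+\eta)\qquad(|\eta|\le r_1) \tag{3.6}$$

are tame. Consequently, so is the pair

$$(\varepsilon'-a\varepsilon,\ \varepsilon''-a'\varepsilon'), \tag{3.7}$$

whenever $\varepsilon,\varepsilon',\varepsilon''$ are independent standard normal variables and $a,a'\in\{0,1\}$ are arbitrary random variables such that $a'=1$ implies $|\varepsilon|\le r_1$. This follows by summing over the four values of $(a,a')$. In particular, $(X_t,X_{t+1})$ is tame.

Put $\lambda=e^{C\sqrt{\log T}}$ with $C$ sufficiently large. Split according to whether $|x|+|y|$ exceeds a large multiple of $\sqrt{\log T}$. For any function $0\le\Xi\lesssim1$ of the auxiliary experiment, this gives

$$E\big[e^{2r_1(|x|+|y|)}\Xi\big]\lesssim\lambda E\Xi+1/T. \tag{3.8}$$

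The pair $(x,y)$ is independent of the $k_i$. Hence (3.5) and (3.8) show that every tame pair $(x',y')$ independent of the $k_i$ satisfies

$$E\,\tau(\widetilde F(x',y'))^2\lesssim\lambda B/T. \tag{3.9}$$

Suppose that two random series differ only on a fixed interior stretch of bounded length, and that all their consecutive pairs are tame. Express the difference $g$ of their summaries through $\widetilde F$, using fresh variables $k_i$. Subadditivity and (3.9) give

$$E\,\tau(g)^2\lesssim\lambda B/T. \tag{3.10}$$

*Step 4: the additive part.* Fix $r$ and $\Psi$. For $g\in G$, put $\Lambda(g)=E\Psi(S+g)-E\Psi(S)$. Then $\Lambda(0)=0$, and (3.4) gives

$$|\Lambda(g+h)-\Lambda(g)-\Lambda(h)|\le\tau(g)\tau(h). \tag{3.11}$$

We show that every tame pair independent of the $k_i$ satisfies

$$|E\Lambda(\widetilde F(x',y'))|\lesssim T^{-1/2}+\lambda^2B/T. \tag{3.12}$$

For slot $i$, let $\psi_i(W)$ be the conditional mean of $\Psi(S)-E\Psi(S)$, given that this slot is active with word $W$. The slots are independent, so Bessel's inequality gives $\rho\sum_i\int\psi_i^2q\le1$. Choose a slot for which $\psi=\psi_i$ satisfies $\int\psi^2q\lesssim1/T$.

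Let $(W,W')$ be one of the three pairs of words, independent of the series. Replace the chosen slot by a fresh active slot with word $W'$, and write the new summary as $S+g$. Using $W$ instead gives $S+g+h$, where $h=[W]-[W']$. By (3.4), conditionally on the auxiliary experiment,

$$|\psi(W)-\psi(W')-\Lambda(h)|\le E[\tau(g)\tau(h)\mid\text{experiment}].$$

The law of the series modified with $W'$ is at most $6/\rho$ times the original law, so its pairs are tame. By (3.5) and (3.10), the right side has mean $\lesssim\lambda B/T$.

With (3.3) and (3.11), this yields

$$\Lambda(\widetilde F(x,y))=\Xi_1+\Xi_2,\qquad E\Xi_1^2\lesssim1/T,\qquad E|\Xi_2|\lesssim\lambda B/T.$$

Here $\Xi_1$ is a signed sum of at most four values $\psi(W_j)$, and $\Xi_2$ is bounded. Multiply by the ratio of the density of $(x',y')$ to $w$, evaluated at $(x,y)$, and take expectations. The Cauchy–Schwarz inequality for $\Xi_1$ and (3.8) for $|\Xi_2|$ prove (3.12).

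*Step 5: moving the threshold.* As $r$ increases with the innovations fixed, $S$ changes only when $r$ crosses some $|\varepsilon_t|$. Conditioning on this value gives a formula of the type of Russo (1981):

$$E_{r''}\Psi(S)-E_{r'}\Psi(S)=\int_{r'}^{r''}2\phi(r)\sum_tE_r[\Psi(S^{t,1})-\Psi(S^{t,0})]\,dr. \tag{3.13}$$

Here $S^{t,i}$ is computed with $\varepsilon_t=\pm r$, the sign being fair, and with $\theta_{t+1}$ set equal to $i$. Times outside $[10,T-10]$ contribute $O(1)$ to the length.

For the other times, construct both modified series from the original one by substituting the same fresh variables for $\varepsilon_{t-1},\dots,\varepsilon_{t+3}$. Put $g=S^{t,0}-S$ and $h=S^{t,1}-S^{t,0}$.

The two modified series differ only in $X_{t+2}$. Thus $h$ depends only on the fresh variables and is independent of $S$. It is a signed sum of four values of $\widetilde F$, taken at the pairs $(X_{t+1},X_{t+2})$ and $(X_{t+2},X_{t+3})$ of the two series. The first of these pairs is tame by (3.6), since $|\theta_t\varepsilon_t|\le r_1$. The second has the stationary law conditioned on $\theta_{t+1}=i$, so it is also tame. From (3.9), (3.11) and (3.12),

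$$E\tau(h)^2\lesssim\lambda B/T,\qquad|E\Lambda(h)|\lesssim T^{-1/2}+\lambda^2B/T.$$

Now (3.4) gives

$$|E_r[\Psi(S^{t,1})-\Psi(S^{t,0})]|\lesssim T^{-1/2}+\lambda^2B/T+E_r\tau(g)^2. \tag{3.14}$$

For fixed $r$, the pairs containing $X_t$ need not be tame. However, integration over $[r_0,r_1]$ against $2\phi(r)\,dr$ turns $\varepsilon_t=\pm r$ into a restriction of a standard normal variable. After this integration, every consecutive pair is dominated by a law of the form (3.7). Since $\tau$ does not depend on $r$, (3.10) applies to the mixture and gives

$$\int_{r_0}^{r_1}E_r\tau(g)^2\,dr\lesssim\lambda B/T.$$

The right side of (3.14) does not depend on $\Psi$. Summing over $t$ and applying (3.13) on each interval of a partition, we obtain $\mathcal L(F)\lesssim\sqrt T+\lambda^2B$. This is the first claim, and Lemma 2.3 gives the second. ∎

## 4. Estimation of parameters by the ECF method

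In the rest of the paper the process is Split-MA(1). Recovering a jump from noisy Fourier data is a familiar problem (see, for instance, Goldenshluger et al., 2006). We apply this idea to the jump in (2.4).

Put $\omega=\pi/(2r_1)$. For a small constant $a>0$ and $N\ge2$, take the nodes

$$\mathbf u_1=(a,0,0),\qquad\mathbf u_2=(a,a,0),\qquad\mathbf u_{k+2}=(k\omega,0,1),\quad1\le k\le N-2.$$

Let $\Phi(\vartheta)\in\mathbb R^N$ be the vector of values of the CF at these nodes, as given by Lemma 2.4. The Euclidean norm is denoted by $|\cdot|$.

**Lemma 4.1.** *There is $a>0$, depending only on $\Theta$, such that, uniformly in $N\ge2$ and $\vartheta,\vartheta'\in\Theta$,*

$$|\Phi(\vartheta)-\Phi(\vartheta')|\asymp|\sigma-\sigma'|+\min\{\sqrt N\delta,\sqrt\delta\},\qquad\delta=|r-r'|.$$

*Proof.* The functions $\varphi(v,0,0)$ and $\varphi(v,v,0)$ are smooth in $(v,\vartheta)$ and even in $v$. Hence, as $a\to0$,

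$$2a^{-2}(1-\Phi_1,\,1-\Phi_2)\longrightarrow\big(\operatorname{Var}X_1,\operatorname{Var}(X_1+X_2)\big)=\big(\sigma^2(1+b),\,2\sigma^2\big)$$

in $C^1(\Theta)$. The limit is bi-Lipschitz, because $r$ is a smooth function of $(b,\sigma)$. Since $\Theta$ is convex, $(\Phi_1,\Phi_2)$ is bi-Lipschitz for a sufficiently small fixed $a$.

By (2.2), the other coordinates of $\Phi(\vartheta')-\Phi(\vartheta)$ equal $-2\kappa_\vartheta\gamma_k$, where

$$\gamma_k=\int_r^{r'}\cos(k\omega x)\phi_\sigma(x)\,dx,$$

up to a vector of norm $\lesssim|\vartheta-\vartheta'|$. Indeed, the terms containing $e_{k\omega}$ have square-summable gradients. The change of $\kappa_\vartheta\phi_\sigma$ is controlled by Bessel's inequality on $[-2r_1,2r_1]$.

Bessel's inequality and $|\gamma_k|\lesssim\delta$ give $|\gamma|\lesssim\min\{\sqrt N\delta,\sqrt\delta\}$. This proves the upper estimate.

For the lower estimate, put $m=\min\{N-2,\lfloor1/(2\omega\delta)\rfloor\}$. For $k\le m$ and $x$ between $r$ and $r'$, we have $|\cos k\omega x-\cos k\omega r|\le1/2$. Also, $\sum_{k\le m}\cos^2k\omega r\ge m/2-C$, since $\sin\omega r$ is bounded away from zero. Therefore

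$$|\gamma|\ge\Big|\int_r^{r'}\phi_\sigma\Big|\,\big(\sqrt{m/2}-\sqrt m/2-C\big).$$

It follows that
$$\min\{\sqrt N\delta,\sqrt\delta\}\lesssim\delta\sqrt{m+2}\lesssim|\gamma|+\delta\lesssim|\Phi(\vartheta)-\Phi(\vartheta')|.$$
∎

**Theorem 4.2.** *Let $(X_t)$ be the Split-MA(1) process, let $\mathcal T$ be a fixed set of $n$ times, and let $2\le N\le n$. Suppose that $\widehat\Phi_k$ equals the ECF value*

$$\frac1n\sum_{t\in\mathcal T}\cos\big(\mathbf u_k\cdot(X_t,X_{t+1},X_{t+2})\big)$$

*up to an error $\lesssim1/n$. Let $\hat\vartheta$ minimize $|\widehat\Phi-\Phi(\cdot)|^2$ over $\Theta$. Then, for all $\vartheta\in\Theta$ and $y\ge1$, with probability at least $1-Ce^{-y}$,*

$$|\hat\sigma-\sigma|\le\frac{Cy}{\sqrt n},\qquad|\hat r-r|\le\frac{Cy^2}{\sqrt{Nn}}.$$

*Proof.* Let $Z$ be the vector of exact ECF values minus $\Phi(\vartheta)$. For a unit vector $v$, the variable $\langle Z,v\rangle$ is a centred average of terms bounded by $\sqrt N$. Their variances are bounded by a constant. This follows from Parseval's identity, because $X_t$ has a bounded density modulo $4r_1$.

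Terms whose times are congruent modulo $5$ are independent. Since $N\le n$, Bernstein's inequality in each residue class gives

$$P\{|\langle Z,v\rangle|>Cy/\sqrt n\}\le Ce^{-y},\qquad y\ge1. \tag{4.1}$$

By Lemma 4.1, the set
$$Q_x=\{\Phi(\vartheta')-\Phi(\vartheta):\vartheta'\in\Theta,\ |\Phi(\vartheta')-\Phi(\vartheta)|\le x\}$$
has a $2^{-i}x$-net of size $\lesssim8^i$. To construct it, divide the relevant ranges of $\sigma'$ and $r'$ into $O(2^i)$ and $O(4^i)$ equal parts.

Join each point of the $i$-th net to a nearest point of the preceding net, and apply (4.1) to these links with $y+3i$ in place of $y$. Summing over $i$ shows that, with probability at least $1-Ce^{-y}$,

$$\sup_{v\in Q_x}|\langle Z,v\rangle|\le Cyx/\sqrt n. \tag{4.2}$$

Put $\Delta=\Phi(\hat\vartheta)-\Phi(\vartheta)$. The minimizing property gives

$$|\Delta|^2\le2\langle Z,\Delta\rangle+C|\Delta|/\sqrt n.$$

Apply (4.2) for all $j\ge1$, with $x=2^jx_0$ and with $y+j$ in place of $y$. If $2^{j-1}x_0<|\Delta|\le2^jx_0$, we get $2^jx_0\le C(y+j)/\sqrt n$. This is impossible when $x_0$ is a sufficiently large multiple of $y/\sqrt n$.

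Thus $|\Delta|\lesssim y/\sqrt n$ with the stated probability. Lemma 4.1 gives the bound for $\sigma$, as well as $|\hat r-r|\lesssim\max\{y/\sqrt{Nn},\,y^2/n\}$. Since $N\le n$, the theorem follows. ∎

## 5. Optimal rates of estimation

**Theorem 5.1.** *Consider the Split-MA(1) process, with $N\ge11$ and $T$ sufficiently large.*

*(i) If $N\le T$, then*

$$\min\Big\{\frac1{\sqrt T},\frac{e^{-C\sqrt{\log T}}}N\Big\}\lesssim R_T(2,N)\lesssim\min\Big\{\frac1{\sqrt T},\frac1N\Big\}.$$

*In particular, $R_T(2,N)\asymp T^{-1/2}$ whenever $N\le\sqrt T\,e^{-C\sqrt{\log T}}$.*

*(ii) If $\ell\ge3$ and $\ell N\le T$, then*

$$\frac1{\sqrt{\ell NT}\,\log T}\lesssim R_T(\ell,N)\lesssim\min\Big\{\frac1{\sqrt{NT}},\frac{(\log T)^{3/2}}{\sqrt{\ell NT}}\Big\}.$$

*The upper bounds $T^{-1/2}$ in (i) and $(NT)^{-1/2}$ in (ii) are attained by ECF estimators.*

*Proof.* The lower bounds are Theorems 3.2 and 3.1. The ECF bounds follow from Theorem 4.2. In (i) we use only $\mathbf u_1$ and $\mathbf u_2$, which involve pairs. Two upper bounds remain.

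*The bound $1/N$ for pairs.* We may assume $N\ge\sqrt T$. We recover a random sample of triples by hashing, a standard device in data-stream algorithms (cf. Goodrich and Mitzenmacher, 2011).

Let $\bar x$ be the point of $T^{-3}\mathbb Z\cap[-T,T]$ nearest to $x$. Give the points of this grid independent uniform labels in $\{1,\dots,T\}$. For each $j\le N/5$, include in $F(x,y)$ the five coordinates

$$I(\bar y\text{ has label }j)\,(1,\bar x/T,\bar y/T),\qquad I(\bar x\text{ has label }j)\,(1,\bar y/T).$$

For $s<t$, the variable $X_t-X_s$ has a bounded density. So, with probability $1-O(1/T)$, all $|X_t|\le T$ and all $\bar X_t$ are distinct. Up to an event of probability $O(1/T)$, the labels of the times can therefore be coupled with i.i.d. uniform labels independent of the series.

Except with probability $1/T$, times $1$ and $T$ have different labels. In that case, the two counts for label $j$ both equal one exactly when this label belongs to a single time $t$ and $1<t<T$. The summary then reveals $(\bar X_{t-1},\bar X_t,\bar X_{t+1})$.

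The number $n$ of such labels has mean at least $N/15$. Resampling one label changes $n$ by at most two, and does so with probability $O(N/T)$. By the Efron–Stein inequality, $\operatorname{Var}n\lesssim N$. Hence $n\ge N/20$ with probability tending to one.

Conditionally on the labels of the times, apply Theorem 4.2 to the recovered triples, using $n$ nodes. The rounding error in each cosine is $\lesssim nT^{-3}\le1/n$. The resulting estimation error is of order $1/n\lesssim1/N$.

*The second bound in (ii).* For $\ell\le\log^3T$ it follows from the first, so assume $\ell>\log^3T$. The idea is that each block locates $r$ roughly, so that all the moments can be spent near $r$.

Apply Theorem 4.2 within block $t$, with $\ell-2$ triples, $\ell-2$ nodes and $y=3\log T$. With probability tending to one, all the resulting estimates $\tilde r_t$ lie within $\eta=C\log^2T/\ell$ of $r$. We work on this event.

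One coordinate of $F$ records $\tilde r_t/r_1$. Its average yields $\bar r$ with $|\bar r-r|\le2\eta$. Two more coordinates record the ECF at $\mathbf u_1$ and $\mathbf u_2$.

Put $N'=N-3\ge8$ and $h=24\eta/N'$, and consider the cells $I_j=[jh,(j+1)h)$. For each residue $k$ modulo $N'$, use the rounded value of

$$\cos(X_{t+2})\sum_{j\equiv k}I(X_t\in I_j)\,I(|jh-\tilde r_t|<12\eta).$$

The last indicator selects at most one index in each residue class.

The estimator uses only the cells with $|jh-\bar r|\le2\eta+2h$. For these, $|jh-\tilde r_t|\le5\eta+2h<12\eta$ for every $t$. So the summary gives the sample mean of $\cos(X_{t+2})I(X_t\in I_j)$, up to rounding. These cells include all those that meet $[r-h,r+h]$.

We have $h\gtrsim\log^2T/T$. By Bernstein's inequality and a union bound, the following hold with probability tending to one:

- the two ECF values are within $C\sqrt{\log T/T}$ of their expectations;
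- the sample means for all cells in $[0,2r_1]$ are within $C\sqrt{h\log T/T}$ of their expectations $\int_{I_j}m_\vartheta$.

Let $\hat\vartheta$ be any parameter that fits the two ECF values and the cells in use within these tolerances. The true parameter qualifies.

By Lemma 4.1 with $N=2$, we have $|\hat\vartheta-\vartheta|\lesssim\sqrt{\log T/T}$. Some cell in use overlaps the interval between $r$ and $\hat r$ in a length of at least $\min\{h,|\hat r-r|\}/2$. Applying (2.4) to this cell gives

$$\min\{h,|\hat r-r|\}\lesssim\sqrt{h\log T/T}+h|\hat\vartheta-\vartheta|\lesssim\sqrt{h\log T/T}.$$

The right side is $o(h)$. Hence $|\hat r-r|\lesssim\sqrt{h\log T/T}\lesssim(\log T)^{3/2}/\sqrt{\ell NT}$. ∎

**Remark 5.2.** For fixed $\ell$ and $N\asymp T^\nu$ with $0<\nu<1$, Theorem 5.1 gives

$$\lim_{T\to\infty}\frac{-\log R_T(\ell,N)}{\log T}=\begin{cases}\max\{1/2,\nu\},&\ell=2,\\ (1+\nu)/2,&\ell\ge3.\end{cases}$$

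For example, with $\sqrt T$ moments the best exponent for pairs is $1/2$, while the ECF of triples attains $3/4$. By Theorem 3.1, an error of order $T^{-1}$ requires $\ell N\gtrsim T/\log^2T$ in a Split-MA model of any order.

## 6. Conclusion

For the integrated first-order GSB process, a fixed number of finite-precision moments of pairs cannot estimate the critical value faster than $T^{-1/2}$. This remains true until the number of moments is nearly $\sqrt T$. With one more observation in each block, an ECF estimator on $N$ nodes gains a factor $\sqrt N$, which is optimal up to a logarithm among all moments of triples covered by Definition 2.1.

Some questions remain. The factors $T^{o(1)}$ in Theorem 5.1 are not determined. The constructions for growing blocks, and for pairs with $N>\sqrt T$, use moments other than the ECF, and we do not know whether the ECF alone attains those rates. Moments chosen after a first pass over the data are outside Definition 2.1. For models of higher order, only the lower bound of Theorem 3.1 has been proved.
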